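# A SHORT PROOF OF THE RE-OPTIMIZATION BOUNDS FOR THE PRIMAL-DUAL INTERIOR POINT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gondzio and Grothey gave conditions under which one Newton step absorbs a perturbation of a linear program and keeps a well-centered point near the central path. Their four cases, primal or dual and short-step or long-step, are derived here from one orthogonal decomposition. As in their work, the problem keeps its dimensions and the constraint matrix has full row rank. The argument also covers simultaneous primal and dual perturbations. For a point in $N_2(0.25)$ and a problem with $n$ variables, it guarantees a new point in $N_2(0.5)$ for relative residuals $\sqrt n$ times larger than theirs, without their restriction $\sqrt n\ge100$.

**Key words.** interior point methods, warm-start, orthogonal projection

**AMS subject classifications.** 90C51, 90C05

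## 1. Introduction.

Decomposition and branch-and-bound methods generate many linear programs that differ only slightly from one another. An interior point method cannot easily restart from the previous optimum, which lies on the boundary. A well-centered point saved earlier in the run is a better candidate [3], provided that its infeasibility in the new problem can be removed without much loss of centrality.

Yıldırım and Wright [10] analysed least-squares, weighted least-squares and Newton corrections of such a point, with bounds in terms of condition numbers. Yıldırım and Todd [9] studied which changes of the right-hand side and the objective can be absorbed in one iteration.

Gondzio and Grothey [4] measured the residuals relative to the saved point and used separate Newton directions in the primal and dual spaces. Their main theoretical result consists of Lemmas 3.3, 3.4, 3.6 and 3.7 of [4], restated as Corollary 3.3 below. Their proof solves the Newton system explicitly, factorizes the resulting matrix to bound its norm, and estimates the new point separately in each neighborhood. The primal cases repeat the argument and are omitted there. The simultaneous case is said to need longer proofs.

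Correction steps were studied further in [2, 5], and other constructions of warm starts appear in [1, 7]. To our knowledge, the proof in [4] has remained the simplest one for these bounds.

The proof given here uses the complementarity products as the weights of an inner product. Each relative step is then an orthogonal component of the corresponding relative residual. This can be read from the Newton equations without solving them, and Pythagoras' theorem bounds both steps together. A single estimate of the relative change in the products then serves both neighborhoods.

The ingredients are classical. The orthogonality is the scaled form of the usual orthogonality of primal and dual directions [8]. It underlies the weighted least-squares correction of [10], and the same projection, differently scaled, occurs in [4, Lemma 3.1]. We also use the fact that subtracting the mean from a vector is an orthogonal projection, a familiar device in path-following analysis (cf. [6]). Our contribution is the short derivation and the stronger statement that it yields.

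Section 2 fixes the notation, and Section 3 contains the proof, which uses no result from the papers cited. Section 4 discusses the resulting test for a starting point, and Section 5 concludes.

## 2. Preliminaries.

Let $A\in\mathbb R^{m\times n}$ have full row rank. The strictly feasible set of the linear program $\min\{c^Tx: Ax=b,\ x\ge0\}$ and its dual is

$$\mathcal F^0=\{(x,y,s): Ax=b,\ A^Ty+s=c,\ x>0,\ s>0\}.$$

### 2.1. Neighborhoods of the Central Path.

For $x,s>0$ let $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$. With $e$ the vector of ones, put

$$w=XSe,\qquad \mu=\frac{e^Tw}{n},\qquad \sigma=\left(\frac{\max_j w_j}{\min_j w_j}\right)^{1/2}.$$

For $0\le\theta<1$ and $0<\gamma_l\le1\le\gamma_u$, the short-step and long-step neighborhoods are

$$N_2(\theta)=\{(x,y,s)\in\mathcal F^0:\ \|w-\mu e\|_2\le\theta\mu\},$$

$$N_\infty(\gamma_l,\gamma_u)=\{(x,y,s)\in\mathcal F^0:\ \gamma_l\mu\le w_j\le\gamma_u\mu\ \text{ for all } j\}.$$

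In $N_2(\theta)$ we have $(1-\theta)\mu\le w_j\le(1+\theta)\mu$, so

$$\sigma\le\sigma_\theta:=\left(\frac{1+\theta}{1-\theta}\right)^{1/2}.\tag{2.1}$$

### 2.2. The Re-optimization Step.

Let $(x,y,s)$, with $x,s>0$, be saved from an earlier problem of the same dimensions, and let $A,b,c$ be the new data. Following [4], define the residuals and relative residuals

$$\xi_b=b-Ax,\qquad \xi_c=c-A^Ty-s,$$

$$\tilde\xi_b=X^{-1}A^T(AA^T)^{-1}\xi_b,\qquad \tilde\xi_c=S^{-1}\xi_c,$$

and the matrix

$$Q=I-S^{-1}A^T(AXS^{-1}A^T)^{-1}AX.$$

Note that $AX\tilde\xi_b=\xi_b$. Since $A$ has full row rank and $x,s>0$, the Newton system

$$Ad_x=r_b,\qquad A^Td_y+d_s=r_c,\qquad Sd_x+Xd_s=0\tag{2.2}$$

has a unique solution. The *primal direction* $\Delta x$ is $d_x$ for $(r_b,r_c)=(\xi_b,0)$. The *dual direction* $(\Delta y,\Delta s)$ is $(d_y,d_s)$ for $(r_b,r_c)=(0,\xi_c)$. The full step gives

$$(\bar x,\bar y,\bar s)=(x+\Delta x,\ y+\Delta y,\ s+\Delta s),$$

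and by construction

$$A\bar x=b,\qquad A^T\bar y+\bar s=c.\tag{2.3}$$

We write $\bar w$ and $\bar\mu$ for the new products and their mean. Neighborhoods refer to the earlier problem for $(x,y,s)$ and to the new problem for $(\bar x,\bar y,\bar s)$.

## 3. Absorbing Both Infeasibilities at Once.

We work with the relative steps $u=X^{-1}\Delta x$ and $v=S^{-1}\Delta s$ and the inner product $\langle f,g\rangle=\sum_j w_jf_jg_j$.

**Lemma 3.1.** *The relative steps satisfy $u=(I-Q)\tilde\xi_b$, $v=Q\tilde\xi_c$, and*

$$\langle u,v\rangle=0,\qquad \|u\|_2\le\sigma\|\tilde\xi_b\|_2,\qquad \|v\|_2\le\sigma\|\tilde\xi_c\|_2.$$

*Proof.* The subspaces $K=\ker(AX)$ and $L=\operatorname{range}(S^{-1}A^T)$ are orthogonal in this inner product, because $\langle f,S^{-1}A^T\lambda\rangle=(AXf)^T\lambda$.

The last equation of (2.2) gives $d_s=-Su$ in the primal system and $d_x=-Xv$ in the dual system. The other two equations then say that

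$$u\in L,\quad \tilde\xi_b-u\in K,\qquad\text{and}\qquad v\in K,\quad \tilde\xi_c-v\in L.$$

In particular $\langle u,v\rangle=0$. By its definition, $Q$ is the identity on $K$ and zero on $L$, which gives the formulas for $u$ and $v$. By Pythagoras' theorem,

$$\langle u,u\rangle\le\langle\tilde\xi_b,\tilde\xi_b\rangle,\qquad \langle v,v\rangle\le\langle\tilde\xi_c,\tilde\xi_c\rangle.$$

Replacing the weights by $\min_jw_j$ on the left and by $\max_jw_j$ on the right gives the norm bounds. □

### 3.1. Restoring Feasibility and Keeping Centrality.

We measure the perturbation by either of the numbers

$$\eta_2=\sigma\big(\|\tilde\xi_b\|_2+\|\tilde\xi_c\|_2\big),\qquad \eta_\infty=(\|Q\|_\infty+1)\|\tilde\xi_b\|_\infty+\|Q\|_\infty\|\tilde\xi_c\|_\infty.$$

**Theorem 3.2.** *In the setting of Section 2.2, let $p\in\{2,\infty\}$.*

1. *If $\eta_p<1$, then $(\bar x,\bar y,\bar s)\in\mathcal F^0$ and $|\bar\mu-\mu|\le\eta_p\mu$.*
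2. *If $\eta_2\le0.1$ and $(x,y,s)\in N_2(0.25)$, then $(\bar x,\bar y,\bar s)\in N_2(0.5)$.*
3. *If $\eta_p\le0.1$ and $(x,y,s)\in N_\infty(0.5,2)$, then $(\bar x,\bar y,\bar s)\in N_\infty(0.4,2.5)$.*

*Proof.* Lemma 3.1 gives $\|u\|_p+\|v\|_p\le\eta_p$, so $|u_j|+|v_j|\le\eta_p<1$ for every $j$. Hence $\bar x_j=x_j(1+u_j)$ and $\bar s_j=s_j(1+v_j)$ are positive, and (2.3) gives strict feasibility. The new products are

$$\bar w_j=w_j(1+z_j),\qquad z_j=u_j+v_j+u_jv_j.$$

Since $\langle u,v\rangle=0$, summing gives $n|\bar\mu-\mu|=|\sum_jw_j(u_j+v_j)|\le\eta_p\,n\mu$. This proves part 1.

If $\eta_p\le0.1$, we therefore have

$$0.9\mu\le\bar\mu\le1.1\mu,\qquad \|z\|_\infty\le\|z\|_p\le\|u\|_p+\|v\|_p+\|u\|_\infty\|v\|_p\le0.11.$$

For part 2, take $p=2$. The multiple of $e$ nearest to $\bar w$ in the 2-norm is $\bar\mu e$, so

$$\|\bar w-\bar\mu e\|_2\le\|\bar w-\mu e\|_2\le\|w-\mu e\|_2+\|w\|_\infty\|z\|_2\le(0.25+1.25\cdot0.11)\mu<0.45\mu\le0.5\bar\mu.\tag{3.1}$$

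For part 3,

$$0.4\bar\mu\le0.44\mu<0.89\cdot0.5\mu\le\bar w_j\le1.11\cdot2\mu<2.25\mu\le2.5\bar\mu.\qquad\square$$

### 3.2. Recovering the Bounds of Gondzio and Grothey.

In [4] one residual is absorbed while the other is ignored. For the *dual step* $(x,y+\Delta y,s+\Delta s)$ this means setting $\xi_b=0$, that is, replacing $b$ by $Ax$. For the *primal step* $(x+\Delta x,y,s)$ it means setting $\xi_c=0$, that is, replacing $c$ by $A^Ty+s$. Feasibility below refers to these data.

**Corollary 3.3** ([4, Lemmas 3.3, 3.4, 3.6 and 3.7]).

(a) *Let $(x,y,s)\in N_2(\theta)$ and $\beta<\sqrt n$. Assume, for the dual or the primal step respectively, that*

$$\|\tilde\xi_c\|_2\le\frac{\beta}{\sqrt n\,\sigma_\theta}\qquad\text{or}\qquad\|\tilde\xi_b\|_2\le\frac{\beta}{\sqrt n\,(\sigma_\theta+1)}.$$

*Then the full step is strictly feasible and removes the corresponding residual. If $\theta=0.25$ and $\beta=0.1$, the new point lies in $N_2(0.5)$.*

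(b) *Let $(x,y,s)\in N_\infty(\gamma_l,\gamma_u)$ and $\beta<1$. Assume, for the dual or the primal step respectively, that*

$$\|Q\|_\infty\|\tilde\xi_c\|_\infty\le\beta\qquad\text{or}\qquad(\|Q\|_\infty+1)\|\tilde\xi_b\|_\infty\le\beta.$$

*Then the full step is strictly feasible and removes the corresponding residual. If $\gamma_l=0.5$, $\gamma_u=2$ and $\beta=0.1$, the new point lies in $N_\infty(0.25,2.5)$.*

*Proof.* In (a), inequality (2.1) gives $\eta_2\le\beta/\sqrt n$. In (b), $\eta_\infty\le\beta$. Apply Theorem 3.2. □

The last assertion of (a) is stated in [4] for $\sqrt n\ge100$, whereas here it holds for every $n$. The proof in [4] splits the centrality error into three terms and bounds two of them coordinate by coordinate, at the cost of a factor $\sqrt n$. In (3.1) one of those two terms, $\|\mu e-\bar\mu e\|_2$, does not arise, and the other is bounded directly in the 2-norm. This is why part 2 of Theorem 3.2 allows the threshold $0.1$ in place of $0.1/\sqrt n$.

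## 4. From the Bounds to a Practical Test.

The condition $\eta_2\le0.1$ serves for both $N_2(0.25)$ and $N_\infty(0.5,2)$, and checking it does not require $Q$. For the long-step method, [4] suggests replacing the unknown $\|Q\|_\infty$ by its upper bound $\sqrt n\,(\gamma_u/\gamma_l)^{1/2}$. At a point of $N_\infty(\gamma_l,\gamma_u)$, every vector $f$ satisfies

$$\sigma\|f\|_2\le\sqrt n\,(\gamma_u/\gamma_l)^{1/2}\|f\|_\infty.$$

Thus $\eta_2$ never exceeds the estimate of $\eta_\infty$ obtained by that replacement.

The only property of $\tilde\xi_b$ used in Section 3 is $AX\tilde\xi_b=\xi_b$. Given any solution of $Ah=\xi_b$, one may therefore use $X^{-1}h$ instead and avoid solving a system with $AA^T$. Such an $h$ is immediate when every violated row has its own slack variable.

Finally, the condition $\eta_2<1$ in part 1 cannot be relaxed to $\eta_2\le1$ for any $n\ge2$. Take $A=(0,1,\dots,1)$, $b=n-1$ and objective vector $e$, so that $(x,y,s)=(e,0,e)$ lies on the central path. Changing the first objective coefficient to zero gives $\eta_2=1$. The first dual constraint now forces $s_1=0$, so the new problem has no strictly feasible point.

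## 5. Conclusions.

In the inner product weighted by the complementarity products, the relative primal and dual steps of [4] are orthogonal projections of the relative residuals. This fact and one estimate of the new products give all four re-optimization bounds of that paper, together with their simultaneous version. For a starting point in $N_2(0.25)$, the threshold on $\eta_2$ that guarantees a new point in $N_2(0.5)$ is independent of the dimension.

## REFERENCES

[1] Y. Chen, P. Goulart, and C. Jones, *A warmstarting technique for general conic optimization in interior point methods*, arXiv:2512.00693, 2025.

[2] M. Colombo, J. Gondzio, and A. Grothey, *A warm-start approach for large-scale stochastic linear programs*, Mathematical Programming, 127 (2011), pp. 371–397.

[3] J. Gondzio, *Warm start of the primal-dual method applied in the cutting plane scheme*, Mathematical Programming, 83 (1998), pp. 125–143.

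[4] J. Gondzio and A. Grothey, *Reoptimization with the primal-dual interior point method*, SIAM Journal on Optimization, 13 (2003), pp. 842–864. Lemma numbers refer to the version of July 31, 2002.

[5] J. Gondzio and A. Grothey, *A new unblocking technique to warmstart interior point methods based on sensitivity analysis*, SIAM Journal on Optimization, 19 (2008), pp. 1184–1210.

[6] S. Mizuno, M. J. Todd, and Y. Ye, *On adaptive-step primal-dual interior-point algorithms for linear programming*, Mathematics of Operations Research, 18 (1993), pp. 964–981.

[7] A. Skajaa, E. D. Andersen, and Y. Ye, *Warmstarting the homogeneous and self-dual interior point method for linear and conic quadratic problems*, Mathematical Programming Computation, 5 (2013), pp. 1–25.

[8] S. J. Wright, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia, 1997.

[9] E. A. Yıldırım and M. J. Todd, *Sensitivity analysis in linear programming and semidefinite programming using interior-point methods*, Mathematical Programming, 90 (2001), pp. 229–261.

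[10] E. A. Yıldırım and S. J. Wright, *Warm-start strategies in interior-point methods for linear programming*, SIAM Journal on Optimization, 12 (2002), pp. 782–810.
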